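# Reported discarded weight, variance and energy error in DMRG: size-independent bounds for nearest-neighbour chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate the discarded weight computed by the two-site density matrix renormalization group (DMRG) to the error of the computation, for chains with bounded nearest-neighbour interactions. All weights are measured in trial updates of one matrix product state. For a converged state, the variance per site is at most linear in the mean discarded weight, up to a power of a logarithm and a ratio measured in the same updates. It is also at most linear in the energy error per site, up to a power of a logarithm. Neither bound assumes a gap, and the constants depend on neither the length nor the bond dimension. Consequently, discarded weight and energy error bound each other when the chain is gapped and the computed energy lies in the lower half of the gap. For long chains this condition fails. We therefore extend Temple's inequality to the thermodynamic limit, for optimal states of sufficiently large bond dimension in gapped translation-invariant chains with a unique ground state.

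## 1. Introduction

DMRG is the standard method for computing ground states of quantum chains [2, 3]. Each step solves a Rayleigh–Ritz problem and then truncates the solution. The weight lost in this truncation is routinely quoted as the error of the calculation, and energies are extrapolated linearly in it [3, 4]. In his framework for subspace methods, Stroschein [1] notes that this practice is heuristic and proposes to replace it by a rigorous criterion for the bond dimension.

Two kinds of results bear on the question. The first starts from the Schmidt coefficients of the exact ground state. Verstraete and Cirac [5] bound the approximation error by their tails, Huang [6] bounds the energy error per site by the square root of the largest tail, and Dalzell and Brandão [7] treat local observables. These are a priori estimates, since a computation does not know the exact Schmidt coefficients.

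The second kind starts from the energy variance of the computed state. Numerically, the energy error is linear in both the variance and the reported discarded weight [9, 11]. Zauner-Stauber et al. [10] argue heuristically that the last two have the same order of magnitude. A proof faces two obstacles.

- The matrices diagonalized by DMRG are compressions of the Hamiltonian. They are not local, and the obvious bound on their spectral width grows with the length of the chain. A tiny discarded weight could therefore hide a large residual.
- Temple's inequality [8] converts variance into energy error only below the first excited level. At fixed bond dimension the total error typically grows with the length, and this condition fails.

This work addresses both obstacles for nearest-neighbour chains. Theorem 3.1 bounds the variance by the reported quantities, uniformly in the length. Theorem 3.2 bounds the variance of a converged state by its energy error. Theorem 4.1 is a Temple inequality for energy densities. It assumes translation invariance, a gap, a unique ground state, a large bond dimension and a small error per site. It bounds the error of the best state of that bond dimension.

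Section 2 defines the reported quantities. Section 3 states the inequalities for finite chains, and Section 4 treats the thermodynamic limit. Section 5 discusses limitations. The main proofs are in Appendix A.

## 2. Problem description and formalism

Consider $n\ge2$ sites with finite-dimensional Hilbert spaces and
$$H=\sum_{j=1}^{n-1}h_j,\qquad 0\le h_j\le1,$$
where $h_j$ acts on sites $j$ and $j+1$. Cut $j$ lies between these two sites. Let $E_0\le E_1$ be the two lowest eigenvalues of $H$. Let $\mathcal M_D$ be the set of vectors with Schmidt rank at most $D$ at every cut, that is, the matrix product states of bond dimension $D$.

Fix a unit vector $\phi\in\mathcal M_D$, write $\langle A\rangle=\langle\phi,A\phi\rangle$, and set
$$E=\langle H\rangle,\qquad e=\frac{E-E_0}{n},\qquad \sigma^2=\frac{\|(H-E)\phi\|^2}{n}.$$

Let $L_j$ and $R_j$ project onto the left and right Schmidt spaces of $\phi$ at cut $j$. They act on the sites $\le j$ and $>j$, respectively, and satisfy $L_j\le L_{j-1}$ and $R_j\le R_{j+1}$. We put $L_j=1$ for $j\le0$ and $R_j=1$ for $j\ge n$.

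The **two-site update** at cut $j$ uses the trial space $\mathcal V_j=\operatorname{Ran}L_{j-1}R_{j+1}$, which contains $\phi$. Let $H_j$ be the compression of $H$ to $\mathcal V_j$.

1. Compute a unit ground state $\Theta_j$ of $H_j$, with eigenvalue $E-\eta_j$. If $\eta_j=0$, take $\Theta_j=\phi$. Record $u_j=1-|\langle\phi,\Theta_j\rangle|^2$.
2. Keep the $D$ largest Schmidt terms of $\Theta_j$ at cut $j$. The squared norm $\epsilon_j$ of the remainder is the **reported discarded weight**.
3. Normalize the result, let $E'_j$ be its energy, and record $d_j=\max\{E-E'_j,0\}$.

All these trial updates start from the same $\phi$. By the Eckart–Young theorem, $\epsilon_j\le u_j$.

The residual $y_j=(H_j-E)\phi$ splits orthogonally as
$$y_j=r_j+g_j,\qquad r_j=(1-L_j)(1-R_j)y_j .$$
The part $g_j$ vanishes if the energy is stationary under variations of the single tensors at sites $j$ and $j+1$.

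We write $\epsilon=\frac1n\sum_j\epsilon_j$, define $\eta,u,d$ in the same way, and set
$$v=\frac1n\sum_j\|y_j\|^2,\qquad g=\frac1n\sum_j\|g_j\|^2,\qquad \kappa=\min\{1,\eta/u\},$$
with $\kappa=1$ if $u=0$. The ratio $\eta/u$ is the energy gained per unit of squared displacement. It is available from step 1, and it is at least the smallest spectral gap of the matrices $H_j$. Lemma A.1 gives
$$v-g\le\sigma^2\le v. \tag{2.1}$$

We call $\phi$ **converged** if $d=g=0$ and $\eta_j\le1$ for all $j$.

**Remark 2.1.** Every minimizer of the energy over $\mathcal M_D$ is converged. Indeed, $\mathcal M_D$ contains the linear spaces $\operatorname{Ran}L_{j-1}R_j$ and the truncated vectors, so $g=d=0$. The compression of $H-h_j$ to $\mathcal V_j$ has a ground state that is a product across cut $j$. This vector lies in $\mathcal M_D$ and has energy at most $E-\eta_j+1$, so $\eta_j\le1$.

## 3. Spectral inequalities

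Let $\mathsf L(t)=6+\log(1+1/t)$, and read $t\,\mathsf L(t)^p$ as $0$ at $t=0$. The letter $C$ denotes absolute constants. They do not depend on $H$, $n$, $D$ or the local dimensions.

**Theorem 3.1.** *Assume $\eta_j\le1$ for all $j$, and put $\beta=\epsilon/\kappa+d+g$. Then*
$$\sigma^2\le v\le C\,\beta\,\mathsf L(\beta)^6 . \tag{3.1}$$
*If $u_j\le\frac12$ for all $j$, then also $\kappa^2\epsilon\le2v$.*

The first term of $\beta$ is the truncation error, and the other two measure incomplete convergence. The state need not be optimal or close to a ground state. The next theorem bounds the variance by the true error.

**Theorem 3.2.** *Every unit vector $\phi\in\mathcal M_D$ satisfies*
$$v\le g+C\,e\,\mathsf L(e)^3 . \tag{3.2}$$

Both theorems are proved in Appendix A.2. With a gap they give a two-sided estimate.

**Corollary 3.3.** *Let $0<\gamma\le1$ and $E_1-E_0\ge\gamma$. If $\phi$ is converged and $E-E_0\le\gamma/2$, then*
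$$e\le C\gamma^{-2}\,\epsilon\,\mathsf L(\epsilon)^6,\qquad \epsilon\le C\gamma^{-2}\,e\,\mathsf L(e)^3 .$$

*Proof.* By the min-max principle, $\eta_j\le\gamma/2$ and the second eigenvalue of $H_j$ is at least $E+\gamma/2$. Thus $\eta_j\ge(\eta_j+\gamma/2)u_j$, which gives $u_j\le\frac12$ and $\kappa\ge\gamma/2$. Temple's inequality $(E-E_0)(E_1-E)\le n\sigma^2$ gives $e\le2\sigma^2/\gamma$. Now apply Theorems 3.1 and 3.2. ∎

**Remark 3.4.** An upper bound on $e$ needs a hypothesis that excludes local minima. Consider a classical Ising ferromagnet in a weak longitudinal field. The product state opposed to the field has $\epsilon=\eta=v=0$, although $e>0$.

## 4. Bond dimension and the thermodynamic limit

Corollary 3.3 requires $ne\le\gamma/2$. We now fix $D$ and let $n\to\infty$. Let all sites have dimension $q$, and let all $h_j$ be translates of one matrix $h$. We assume:

- **(G)** After the first and last bond terms are replaced by suitable fixed Hermitian matrices, every sufficiently long chain has a simple ground state and a gap of at least $\gamma>0$.
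- **(U)** The infinite chain has exactly one ground state $\omega$. Here a ground state is a state with $\omega(A^\dagger[H,A])\ge0$ for all local $A$.

Weak perturbations of on-site Hamiltonians with a simple local ground state are examples [17].

Let $\mathcal E_0=\omega(h)$ be the ground energy per site. Let $\mathcal E_0+e(D)$ be the limit of the least energy per site in $\mathcal M_D$, which exists by subadditivity. Products of ground states of long blocks show that $e(D)\to0$ as $D\to\infty$.

**Theorem 4.1.** *Assume (G) and (U). For every $\theta>0$ there are $e_*>0$ and $D_*$ with the following property. Let $D\ge D_*$, and consider unit vectors in $\mathcal M_D$ on chains whose lengths tend to infinity. Suppose that $e\to\bar e\le e_*$ and $v\to\bar v$. Then*
$$e(D)\le\frac{\bar v}{\gamma}+\theta\,\bar e . \tag{4.1}$$

For minimizers, $\bar e=e(D)$ and $v=\sigma^2$. So (4.1) recovers Temple's constant $1/\gamma$ as $D\to\infty$, even though the total energy may lie far above $E_1$. No assumption is made on the correlation length of the matrix product states.

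The proof, in Appendix A.3, rests on a dichotomy. If errors arise independently along the chain, they produce variance. If instead the variance is small, the energy outside a segment reveals whether that segment is excited. One can then select an unexcited segment and repeat it, which produces a better state of the same bond dimension.

**Corollary 4.2.** *Assume (G) and (U). Let $D$ be sufficiently large, with $e(D)>0$. For all $n\ge n_*(D)$, every minimizer over $\mathcal M_D$ satisfies*
$$\tfrac{\gamma}{2}\,e\le\sigma^2\le C\,e\,\mathsf L(e)^3,\qquad e\le\frac{C}{\gamma\kappa}\,\epsilon\,\mathsf L(\epsilon)^6 .$$
*If $u_j\le\frac12$ for all $j$, then also $\epsilon\le C\kappa^{-2}e\,\mathsf L(e)^3$.*

*Proof.* Suppose the first inequality fails for arbitrarily large $n$. Pass to a subsequence on which $v$ converges. Then (4.1) with $\theta=\frac14$ gives $e(D)\le\frac34e(D)$, a contradiction. The other inequalities follow from Remark 2.1 and Theorems 3.1 and 3.2. ∎

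In the setting of either corollary, this gives a criterion for the bond dimension: increase $D$ until the upper bound on $e$ falls below the tolerance.

## 5. Conclusion and outlook

Under the hypotheses above, the reported discarded weight, the variance per site and the energy error per site agree up to powers of a logarithm and factors of $\gamma$ and $\kappa$. This supports the exponent one used in DMRG extrapolations. It does not prove that their slopes converge.

Several questions remain open.

- The exponents $6$ and $3$ and the constant $C$ are not optimized, so the bounds are not yet practical error bars.
- The thresholds $e_*$, $D_*$ and $n_*$ are not explicit.
- In the thermodynamic limit, $\kappa$ is measured. We have no a priori lower bound for it.
- Long-range Hamiltonians, including those of quantum chemistry, are not covered.

## Appendix A. Derivations

### A.1. Preliminaries

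Write $\hat H=H-E$. The projectors
$$\Pi_j=(L_{j-1}-L_j)(R_{j+1}-R_j)$$
are mutually orthogonal. The first lemma is a form of the variance decomposition of [11, 12].

**Lemma A.1.**

(a) *If $A$ acts on one side of cut $j$, then $(1-L_j)(1-R_j)A\phi=0$ and $\Pi_jA\phi=0$. Hence*
$$r_j=\Pi_j\hat H\phi=(1-L_j)(1-R_j)\hat H\phi=(1-L_j)(1-R_j)h_j\phi,\qquad\|r_j\|\le1 .$$

(b) *For $0\le i$ and $i+2\le k\le n$, we have $\|L_iR_k\hat H\phi\|^2\le\sum_{i<j<k}\|y_j\|^2$.*

(c) *If moreover $1\le i$ and $k<n$, there are Hermitian $A$ on the sites $\le i$ and $B$ on the sites $>k$ with $\|(\hat H-A-B)\phi\|^2\le\sum_{i\le j\le k}\|y_j\|^2$.*

*Proof.* For (a), $A$ commutes with one of $L_j,R_j$, and both fix $\phi$. Also $h_j\phi\in\mathcal V_j$.

For (b), each bond lies to the right of cut $j$ or to the left of cut $j+1$. Therefore $(1-L_j)(1-R_{j+1})\hat H\phi=0$. Telescoping $L_i$ now gives the orthogonal sum
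$$L_iR_k\hat H\phi=\sum_{j=i+1}^{k-2}(1-L_j)y_j+y_{k-1}.$$

For (c), the Schmidt decomposition shows that $(1-L_i)R_i\hat H\phi=T\phi$ for some $T=(1-L_i)TL_i$ acting on the sites $\le i$. Put $A=T+T^\dagger$, so that $A\phi=T\phi$. Define $B$ symmetrically. Then $(\hat H-A-B)\phi=r_i+L_iR_k\hat H\phi+r_k$, and this sum is orthogonal. ∎

Parts (a) and (b) give (2.1).

The next lemma adapts the energy tail bounds of [13, 14]. It uses only $m$ commutators, so it also applies to compressed Hamiltonians.

**Lemma A.2.** *Let $m\geq1$, $K\ge0$ and $\|\operatorname{ad}_K^k(b)\|\le2^kk!$ for $0\le k\le m$. For $\lambda\ge4m$ put*
$$G(x)=\Big(\frac{x+\lambda}{4\lambda}\Big)^m,\qquad F=\frac{G}{1+G}.$$
*Then $F\le2^{-m}$ on $[0,\lambda]$, $F\ge\frac12$ on $[3\lambda,\infty)$, and $\|F(K)\,b\,F(K)^{-1}\|\le3$.*

*If in addition $(K+b)T=TZ+Y$ with $\|T\|\le1$ and $\|Z\|\le\lambda/2-3$, then*
$$\|K\,1_{K>3\lambda}\,T\|\le4\|Y\|+2\lambda2^{-m}. \tag{A.1}$$

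*Proof.* The scalar bounds are immediate. Below, $F$ and $G$ are evaluated at $K$. The identity
$$(K+\lambda)^mb=\sum_k\binom mk\operatorname{ad}_K^k(b)\,(K+\lambda)^{m-k}$$
gives $\|GbG^{-1}\|\le\sum_k(2m/\lambda)^k\le2$. Hence $FbF^{-1}=Fb+(1+G)^{-1}GbG^{-1}$ has norm at most $3$.

Multiplying the equation by $F$ gives $\|KFT\|\le\|Y\|+\frac\lambda2\|FT\|$. Splitting the spectrum of $K$ at $\lambda$ gives $\lambda\|FT\|\le\|KFT\|+\lambda2^{-m}$. Thus $\|KFT\|\le2\|Y\|+\lambda2^{-m}$, and (A.1) follows. ∎

The commutator hypothesis holds for $b=h_j$ when $K$ is a constant plus a sum of other, distinct bonds. Indeed, $\operatorname{ad}_K^{k-1}(h_j)$ acts on the sites $j-k+1,\dots,j+k$ and meets at most $2k$ bonds of $K$. Each contributes $\|[h_i,A]\|=\|[h_i-\frac12,A]\|\le\|A\|$. Terms of $K$ that avoid the sites $j-m+1,\dots,j+m$ never enter, and may be arbitrary.

### A.2. Derivations of the spectral inequalities

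**Proof of Theorem 3.1.** Write $H_{\le i}=\sum_{l<i}h_l$ and $H_{>i}=\sum_{l>i}h_l$. Fix $j$ and an integer $m\ge1$. Set $\Lambda=72m$ and
$$\tau=\tau_j=4\Big(\sum_{|i-j|\le m+1}\|y_i\|^2\Big)^{1/2}+48m2^{-m}.$$
Let $\Omega\ge2\Lambda$, and put $\vartheta=\Lambda/\Omega$ and $\zeta=2\tau/\Omega$. We choose $m$ and $\Omega$ in Step 5.

*Step 1: the high-energy tail of $\phi$ is bounded by nearby residuals.*

The space $\mathcal W=\operatorname{Ran}L_{j-m-1}R_{j+m+1}$ is a tensor product across cut $j$. Compress $H_{\le j}$ and $H_{>j}$ to its two factors and subtract their least eigenvalues. Call the results $K_L,K_R\ge0$. The compression of $\hat H$ to $\mathcal W$ is $K_L+K_R+h_j-a$ for a number $a$, and $a\ge0$ because $\langle\hat H\rangle=0$.

We claim that $a\le2m+7$. Let $\mu_i,\mu_i'$ be the least energies of $H_{\le i},H_{>i}$ on the Schmidt spaces at cut $i$. The product of the minimizers lies in $\mathcal V_i$, so
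$$\langle H_{\le i}\rangle+\mu'_i-1\le E-\eta_i\le\mu_i+\mu_i'+1 .$$
Thus $\mu_i\ge\langle H_{\le i}\rangle-2$. Taking $i=j-m-1$ shows that the eigenvalue subtracted on the left is at least $\langle H_{\le j}\rangle-m-3$. If $i\le0$, this follows from $H_{\le j}\ge0$. The right side is symmetric, and the claim follows.

We have $(K_L+K_R+h_j)\phi=a\phi+Y$, where $Y$ is the projection of $\hat H\phi$ onto $\mathcal W$. Lemma A.1(b) bounds $\|Y\|$. Applying (A.1) with $K=K_L+K_R$ and $\lambda=24m$ gives
$$\|(K_L-\Lambda)_+\phi\|\le\tau,\qquad\|(K_R-\Lambda)_+\phi\|\le\tau .$$
This has two consequences. First, every contraction $Q$ on the sites $>j$ satisfies
$$\|K_LQ\phi\|\le\Lambda\|Q\phi\|+\tau, \tag{A.2}$$
and symmetrically for $K_R$. Second,
$$h_j\phi=A\phi+B\phi+z,\qquad\|A\|,\|B\|\le\Lambda,\quad\|z\|\le3\tau. \tag{A.3}$$
Here $A=a-\min(K_L,\Lambda)$ and $B=-\min(K_R,\Lambda)$, extended by zero, act to the left and right of cut $j$.

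The sum defining $\tau$ is long enough that (A.2) also holds at the cuts $j\pm1$, with the same $\tau$.

*Step 2: low-energy subspaces of the two blocks.*

Let $i=j-1\geq 1$ and $S=H_{\le i}-\langle H_{\le i}\rangle$. The compression of $S$ is at most the operator $K_L$ belonging to cut $i$. Consider the Hermitian matrix
$$M=\operatorname{Tr}_{\le i}\big[(S-\Omega)|\phi\rangle\langle\phi|\big],$$
and let $Q$ project onto its positive spectral subspace. By (A.2),
$$0\le\operatorname{Tr}QM=\langle Q\phi,(S-\Omega)Q\phi\rangle\le(\Lambda-\Omega)\|Q\phi\|^2+\tau\|Q\phi\| .$$
Hence $\|Q\phi\|\le\zeta$.

For $\xi\in\ker Q$, the partial inner product $\phi_\xi=(1\otimes\langle\xi|)\phi$ satisfies
$$\langle\phi_\xi,(S-\Omega)\phi_\xi\rangle=\langle\xi,M\xi\rangle\le0 .$$
These vectors form a subspace of the left Schmidt space. Its projector $P_L\le L_{j-1}$ fixes $(1-Q)\phi$, so $\|(1-P_L)\phi\|\le\zeta$. For $j=1$ take $P_L=1$.

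Construct $P_R\le R_{j+1}$ symmetrically, and put $P=P_LP_R$. Then
$$\operatorname{Ran}P\subset\mathcal V_j,\qquad P\hat HP\le(2\Omega+3)P. \tag{A.4}$$

*Step 3: the residual has a component in these subspaces.*

Let $L^0\le L_j$ be the spectral projector for $[0,\vartheta^2]$ of $L_j(1-P_L)L_j$, regarded as an operator on $\operatorname{Ran}L_j$. This operator has expectation at most $\zeta^2$ in $\phi$. Therefore
$$\|(1-P_L)L^0\|\le\vartheta,\qquad\|(1-P_L)L^0\phi\|\le\zeta,\qquad\|(1-L^0)\phi\|\le\zeta/\vartheta .$$
Define $R^0\le R_j$ symmetrically, and set
$$t=(1-L^0)(1-R^0)h_j\phi .$$
Lemma A.1(a) gives $\langle r_j,t\rangle=\|r_j\|^2$. Since $\Lambda\zeta=2\vartheta\tau$, (A.3) gives
$$\|t\|\le2\Lambda\zeta/\vartheta+3\tau=7\tau .$$
The projector $P_L$ commutes with $h_j$, so
$$(1-P_L)t=(1-R^0)\big[h_j(1-P_L)\phi-(1-P_L)L^0(A\phi+B\phi+z)\big].$$
In the term with $A$, move $1-R^0$ onto $\phi$. In the term with $B$, move $(1-P_L)L^0$ onto $\phi$. The four terms are then bounded by $\zeta$, $\Lambda\zeta$, $\Lambda\zeta$ and $3\vartheta\tau$, whose sum is at most $9\vartheta\tau$. The same holds for $P_R$. Thus $\|(1-P)t\|\le18\vartheta\tau$, and
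$$\|r_j\|^2\le7\tau\|Pr_j\|+18\vartheta\tau\|r_j\| .$$

The operator $\tilde H=H_j-E+\eta_j$ is nonnegative on $\mathcal V_j$. Apply Cauchy–Schwarz for its form to $\phi$ and $p=Py_j$. With (A.4),
$$\|p\|^2-\eta_j\|p\|\le|\langle p,\tilde H\phi\rangle|\le\sqrt{(2\Omega+4)\eta_j}\,\|p\| .$$
Since $\eta_j\le1$ and $\Omega\ge144$, we get $\|p\|\le2\sqrt{\Omega\eta_j}$. Therefore
$$\|r_j\|^2\le7\tau_j\big(2\sqrt{\Omega\eta_j}+\|g_j\|\big)+18\vartheta\tau_j\|r_j\| . \tag{A.5}$$

*Step 4: the energy cost of truncation.*

Write $\Theta_j=\Theta'+\chi$, where $\chi$ is the discarded part. Since $\tilde H\Theta_j=0$, the vectors $\Theta'$ and $\chi$ have the same value of the form $\tilde H$. The definition of $d_j$ then gives
$$(1-\epsilon_j)(\eta_j-d_j)\le\langle\chi,\tilde H\chi\rangle .$$
Let $\hat K_L,\hat K_R\ge0$ be the compressions of $K_L,K_R$ to the factors of $\mathcal V_j$. They commute, and $H_j-E=\hat K_L+\hat K_R+h_j-a$. Hence
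$$\eta_j\le d_j+3\epsilon_j+\sqrt{\epsilon_j}\,\big(\|\hat K_L\chi\|+\|\hat K_R\chi\|\big). \tag{A.6}$$

Write also $\Theta_j=c\phi+w$, with $w\perp\phi$ and $\|w\|^2=u_j$. Since $y_j\perp\phi$, computing $\langle\Theta_j,y_j\rangle$ in two ways gives
$$\eta_j\sqrt{1-u_j}\le\sqrt{u_j}\,\|y_j\| . \tag{A.7}$$
As $\eta_j\le1$, this implies $\eta_j\le\|y_j\|+\sqrt{u_j}$. From $(H_j-E)w=-\eta_j\Theta_j-cy_j$ we obtain
$$\|\hat K_Lw\|\le\|(\hat K_L+\hat K_R)w\|\le2\|y_j\|+(a+2)\sqrt{u_j}\le\tau+\Lambda\sqrt{u_j}.$$

Now $\chi=Q\Theta_j$ for a projector $Q$ on the right factor of $\mathcal V_j$. Moreover $\|cQ\phi\|\le\|\chi\|+\|w\|\le2\sqrt{u_j}$. So (A.2) yields
$$\|\hat K_L\chi\|\le\|cK_LQ\phi\|+\|\hat K_Lw\|\le3\Lambda\sqrt{u_j}+2\tau .$$
The bound for $\hat K_R$ is symmetric. Since $\epsilon_j\le u_j$, (A.6) becomes
$$\eta_j\le d_j+\sqrt{\epsilon_j}\,\big(7\Lambda\sqrt{u_j}+4\tau_j\big). \tag{A.8}$$

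*Step 5: averaging over the cuts.*

We may assume $v>2\beta$. Then $v/2\le v-g=\frac1n\sum_j\|r_j\|^2$. Choose the least $m\ge1$ with $m4^{-m}\le v$. Then $m\le C\mathsf L(v)$ and $\frac1n\sum_j\tau_j^2\le Cmv$.

Averaging (A.5) with Cauchy–Schwarz gives
$$v/2\le C\sqrt{mv}\,\big(\sqrt{\Omega\eta}+\sqrt g\big)+C\vartheta\sqrt m\,v .$$
Take $\Omega$ to be a sufficiently large absolute multiple of $m^{3/2}$. The last term is then at most $v/4$, and
$$v\le C(m^{5/2}\eta+mg).$$
Averaging (A.8) and using $u\le\eta/\kappa$ gives
$$\eta\le d+Cm\sqrt{\epsilon\eta/\kappa}+C\sqrt{m\epsilon v},
\qquad\text{hence}\qquad
\eta\le2d+Cm^2\epsilon/\kappa+C\sqrt{m\epsilon v}.$$
Combining the two estimates, $v\le Cm^{9/2}\beta+Cm^3\sqrt{\beta v}$. Thus $v\le Cm^6\beta$. In particular $\beta>0$, and $\mathsf L(v)\le\mathsf L(\beta)$ gives (3.1).

Finally, if all $u_j\le\frac12$, then (A.7) gives $\kappa u\le\eta\le\sqrt{2uv}$. Hence $\epsilon\le u\le2v/\kappa^2$. ∎

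**Proof of Theorem 3.2.** We may assume $e>0$. Choose the least $m\ge1$ with $2^{-m}\le e$. For an interval $I$, let $X_I\ge0$ be the sum of the bonds inside $I$ minus its least eigenvalue. Put $Q_I=1_{X_I>54m}$.

*Step 1: few intervals have high energy.* We claim that every family of disjoint intervals satisfies
$$\sum_I\|Q_I\phi\|^2\le C\,ne/m . \tag{A.9}$$
Let $F=F(X_I)$ be as in Lemma A.2 with $\lambda=18m$. Put $M=1-F^2$, and let $|0\rangle$ be a ground state of $X_I$. The map
$$\mathcal R_I(A)=MAM+(1-M^2)\otimes\langle0|A|0\rangle$$
is unital and completely positive. It fixes operators supported outside $I$.

Since $F^2\le1-M^2\le2F^2$, we have $\mathcal R_I(X_I)-X_I\le-F^2X_I$. For a bond $b$ crossing the boundary of $I$, Lemma A.2 gives
$$\mathcal R_I(b)-b\le-F\big(FbF^{-1}+F^{-1}bF\big)F+3F^2\le9F^2 .$$
Consequently
$$H-\mathcal R_I(H)\ge F^2(X_I-18)\ge9m\,Q_I-18\cdot4^{-m}.$$

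Apply these maps to every second interval of the family. No bond meets two such intervals, so the energy changes add. The resulting energy is at least $E_0$. Doing the same for the remaining intervals gives
$$9m\sum_I\|Q_I\phi\|^2\le2ne+18n4^{-m},$$
which proves (A.9).

*Step 2: bisection.* Put $\Lambda=360m$ and $f_I=(X_I-\Lambda)_+$. If cut $j$ splits $I$ into $I'$ and $I''$, define
$$\Delta_I=f_I-f_{I'}-f_{I''}.$$
We have $X_{I'}+X_{I''}+h_j=X_I+c$ with $0\le c\le1$. Hence $\|\Delta_I\|\le2\Lambda+1$.

Apply (A.1) with $K=X_{I'}+X_{I''}$, $T=1-Q_I$, $Z=(X_I+c)T$, $Y=0$ and $\lambda=120m$. It bounds $\|f_{I'}T\|$ and $\|f_{I''}T\|$ by $240m2^{-m}$. Also $f_IT=0$. Thus
$$\|\Delta_I\phi\|\le Cm\big(\|Q_I\phi\|+2^{-m}\big).$$
By (A.9) and $m4^{-m}\le e$, disjoint intervals satisfy
$$\sum_I\|\Delta_I\phi\|^2\le Cm\,ne . \tag{A.10}$$

*Step 3: summation.* Divide the chain into blocks $B$ of $2^m$ sites, the last possibly shorter. At most $ne$ cuts lie between blocks. These contribute at most $ne$ to $\sum_j\|r_j\|^2$. Comparing $E_0$ with the energy of a product of block ground states gives $\sum_B\langle X_B\rangle\le2ne$.

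Bisect each block down to single sites, in at most $m$ generations. Since $f_I=0$ for a single site,
$$X_B=\min(X_B,\Lambda)+\sum_I\Delta_I,$$
where the sum runs over the bisected intervals in $B$. For a cut $j$ inside $B$, Lemma A.1(a) gives $r_j=\Pi_jX_B\phi$. It also gives $\Pi_j\Delta_I\phi=0$ unless cut $j$ is inside $I$.

Use the orthogonality of the $\Pi_j$ within each interval, and the triangle inequality over the generations. With (A.10) and $\min(X_B,\Lambda)^2\le\Lambda X_B$,
$$\Big(\sum_j\|r_j\|^2\Big)^{1/2}\le\sqrt{ne}+\sqrt{2\Lambda ne}+m\sqrt{Cm\,ne}.$$
Hence $v-g\le Cm^3e$, and $m\le C\mathsf L(e)$. ∎

### A.3. Derivation of the inequality for energy densities

Let $H'_N$ be the Hamiltonian of (G) on $N$ sites, with ground state $\psi_N$ and ground energy $E'_N$. We use three known facts. Their constants $C_1,c>0$ depend on the model but not on $N$.

- **(F1)** If $A$ and $B$ act on the two sides of an interval of $2R$ sites, their covariance in $\psi_N$ has modulus at most $C_1\|A\|\|B\|\exp(-cR)$. See [15] and [7, Lemma 2].
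- **(F2)** For every cut and every $k\geq 1$, there is a projector $P$ of rank at most $k$ on the left sites with $\|(1-P)\psi_N\|\le C_1k^{-c}$. See [13] and [7, Lemma 3].
- **(F3)** A translation-invariant state is a ground state if and only if it minimizes the energy per site [16, Theorem 6.2.58].

Together with (U), weak-* compactness has two consequences. First, marginals of $\psi_N$ on fixed finite sets near the middle converge to those of $\omega$, since every limit point is a ground state. Second, by (F3), translation-invariant states converge locally to $\omega$ when their energy per site tends to $\mathcal E_0$.

Take two chains with bulk interaction $h$, each with a marked cut more than $R+2$ sites from its ends. To **reconnect** them, exchange their parts to the right of the marks. Then apply a unitary $U$ to the sites $-R+1,\dots,R$ of both chains, numbered so that the mark lies between $0$ and $1$. If $W$ denotes this operation, the total Hamiltonians before and after satisfy
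$$W^\dagger H_{\rm after}W=H_{\rm before}+O. \tag{A.11}$$
The Hermitian operator $O$ acts on the sites $-R,\dots,R+1$ of both chains. It depends only on $h$ and $U$, and $\|O\|\le4R+2$.

The next lemma combines clustering with Uhlmann's theorem, in the manner of the disentangling construction in [7].

**Lemma A.3.** *For every $\delta>0$ there are $R$ and $U$ with $(\omega\otimes\omega)(O^2)<\delta^2$.*

*Proof.* Mark the middle cut of $\psi_N$. Let $\rho_{LR}$ be its marginal outside the $2R$ central sites, and let $\rho_L,\rho_R$ be the marginals on the two sides. Project the left side as in (F2), and apply (F1) to the $k^2$ matrix units. This gives
$$\|\rho_{LR}-\rho_L\otimes\rho_R\|_1\le C_1k^2\exp(-cR)+4C_1k^{-c}.$$
For a suitable $k$, the bound is exponentially small in $R$.

Thus $\Psi=\psi_N\otimes\psi_N$ and its image under the exchange have exponentially close marginals outside the central sites. By Uhlmann's theorem, some $U$ makes $\|W\Psi-\Psi\|$ exponentially small in $R$, uniformly in $N$.

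Let $X$ be the total Hamiltonian minus its ground energy. By (A.11),
$$XW\Psi=WO\Psi,\qquad X^2W\Psi=W([X,O]+O^2)\Psi .$$
The last vector has norm at most $CR^2$. Therefore
$$\|O\Psi\|^2=\langle W\Psi-\Psi,X^2W\Psi\rangle\le\delta^2/2$$
for large $R$. Fix such an $R$, and let $N\to\infty$ along a subsequence on which $U$ converges. ∎

**Proof of Theorem 4.1.** Since $e(D)\le\bar e$, we may assume $\bar v<\gamma\bar e$. It suffices to prove (4.1) with $C\theta$ in place of $\theta$, for $\theta\le\frac14$.

Put $s=\theta^3\gamma/4$. Choose a small $\delta$ and take $R,U$ from Lemma A.3. Below, $o(1)$ denotes quantities that tend to zero with $\delta$ at fixed $\theta$ and $\gamma$, uniformly in all other parameters.

Let $D_*=q^{7R+2}$. Choose $e_*$ so small that $(2R+2)e_*\le\min(\delta,s)$ and
$$(\nu\otimes\omega)(O^2)<\delta^2$$
for every translation-invariant state $\nu$ with $\nu(h)\le\mathcal E_0+e_*$. After passing to a subsequence, the translation averages of the given vectors converge to such a state $\nu$, with $\nu(h)=\mathcal E_0+\bar e$.

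Set $\ell=\lceil s/\bar e\rceil$ and $\ell'=\ell+4R+2$. Because $E'_N/N\to\mathcal E_0$, there are arbitrarily large $N$ with
$$E'_N-E'_{N-\ell'}\le\ell'\mathcal E_0+\delta. \tag{A.12}$$
We take such an $N$ large, and then take $n$ large.

*Step 1: extract a segment.*

Let $a$ and $b=a+\ell$ be cuts of $\phi$ away from its ends, and let $p=\lfloor N/2\rfloor$. Reconnect $\phi$ at $a$ with a copy of $\psi_N$ marked at $p$. Then reconnect at $b$ with a second copy marked at $p+\ell$.

The result is a unit vector $\Phi$ on three chains. Chains 1 and 3 contain the outer parts of $\phi$. Chain 2 contains the segment and has Hamiltonian $H'_N$. Put $X=H'_N-E'_N$ on chain 2, so that $X^2\ge\gamma X\ge0$. Define
$$x_a=\langle\Phi,X\Phi\rangle,\qquad V_a=\sum_{j=a-R}^{b+R}\|y_j\|^2,$$
$$\Delta_a=\|O_a(\phi\otimes\psi_N)\|+\|O_b(\phi\otimes\psi_N)\| ,$$
where $O_a$ and $O_b$ are the operators in (A.11) for the two reconnections.

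Average these three nonnegative quantities over $a$, and let $n\to\infty$ and then $N\to\infty$.

- The average of $V_a$ tends to $(\ell+2R+1)\bar v$.
- The average of $\Delta_a$ is eventually below $2\delta$, by Cauchy–Schwarz.
- The average of $x_a$ tends to $\ell\bar e+(\nu\otimes\omega)(O)$.

To verify the last statement, note that chain 2 has the same bond expectations as $\psi_N$, except on $\ell+2R+1$ bonds. Of these, $\ell-2R-1$ are untouched bonds of $\phi$, with mean energy $\nu(h)$. The others are the $2R+1$ central bonds of one output of the reconnection at $a$, and of the opposite output at $b$. By (A.11), their mean energies add up to
$$(2R+1)(\nu(h)+\mathcal E_0)+(\nu\otimes\omega)(O).$$
Subtracting $(\ell+2R+1)\mathcal E_0$ from the total gives the statement.

Hence, for small $\delta$, some $a$ satisfies
$$V_a/\gamma+\theta x_a+\Delta_a/\sqrt\delta\le\ell\bar v/\gamma+\theta s+o(1)\le2s. \tag{A.13}$$
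Fix this $a$. Then $x_a\le2s/\theta$ and $\Delta_a=o(1)$.

*Step 2: select low energy from outside the segment.*

Apply Lemma A.1(c) with $i=a-R$ and $k=b+R$. The operators $A$ and $B$ are carried unchanged to chains 1 and 3. By (A.11), there are thus Hermitian operators $Z_1,Z_3$ on these chains such that
$$\xi=(X-Z_1-Z_3)\Phi\quad\text{satisfies}\quad\|\xi\|\le\sqrt{V_a}+\Delta_a .$$
By (A.13),
$$\|\xi\|^2/\gamma\le\ell\bar v/\gamma+\theta s+o(1)\le2s .$$

Measure chains 1 and 3 separately, in eigenbases of $Z_1$ and $Z_3$. Let $G$ be the event $Z_1+Z_3\le\theta\gamma$. Since $X,Z_1,Z_3$ commute,
$$\mathbb P(G^c)\le\mathbb P(X\ne0)+\mathbb P(X=0,\,G^c)\le\frac{x_a}\gamma+\frac{\|\xi\|^2}{\theta^2\gamma^2}\le\frac{4s}{\theta^2\gamma}=\theta .$$
On $G$ we have $(X-Z_1-Z_3)^2\ge(1-\theta)^2\gamma X$. Therefore the conditional state $\rho_G$ of chain 2 satisfies
$$\rho_G(X)\le(1-\theta)^{-3}\big(\ell\bar v/\gamma+\theta s+o(1)\big). \tag{A.14}$$
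Moreover $\rho_G\le\rho/(1-\theta)$, where $\rho$ is the unconditioned state of chain 2.

*Step 3: repeat the selected segment.*

Take $k$ independent copies of $\rho_G$. Reconnect each copy at its cut $b'=p+\ell+2R+1$ with the next copy at its cut $a'=p-2R-1$. On the supports of the corresponding operators $O$, the marginals of $\rho$ equal those of $\psi_N$. For large $N$, each reconnection therefore changes the total energy by at most
$$(\rho_G\otimes\rho_G)(O^2)^{1/2}\le(1-\theta)^{-1}(\rho\otimes\rho)(O^2)^{1/2}\le2\delta .$$

We obtain one long chain of $N+(k-1)\ell'$ sites, and $k-1$ leftover chains with Hamiltonian $H'_{N-\ell'}$. The long chain has energy at most
$$k\big(E'_N+\rho_G(X)\big)+(k-1)\big(2\delta-E'_{N-\ell'}\big).$$
By (A.12), the upper limit of its energy per site as $k\to\infty$ is at most
$$\mathcal E_0+\frac{\rho_G(X)+3\delta}{\ell'}. \tag{A.15}$$

*Step 4: the bond dimension does not increase.*

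Before the reconnections of Step 3, measure all sites of each copy outside $(a'-R,\,b'+R]$ in a product basis. After the reconnections, measure the remaining sites of the leftover chains in the same way. These measurements only trace out the leftover chains and two ends of bounded length. They do not affect (A.15). Together with the measurements of Step 2, they express the remaining state as a mixture of pure states.

Consider a cut in $[p+R,\,p+\ell-R]$ of one copy. Every operation we have performed acts on one side of this cut, and every input other than that copy of $\phi$ lies on one side of it. The Schmidt rank of each pure component at this cut is therefore at most $D$.

At the two extreme cuts of this range, the rank is also at most $q^{4R+1}$. Indeed, only $4R+1$ unmeasured sites lie beyond either cut before the reconnections of Step 3, and later operations act on one side of it. Every cut outside these ranges is within $3R+1$ sites of an extreme cut, or within $4R+1$ sites of an end. Its rank is thus at most $q^{7R+2}\le D$.

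All pure components therefore belong to $\mathcal M_D$, and one of them has at most the average energy. Combine (A.14) and (A.15), and use $\ell'\ge\ell\ge s/\bar e$ and $\bar v<\gamma\bar e$. For sufficiently small $\delta$,
$$e(D)\le(1-\theta)^{-3}\Big(\frac{\bar v}\gamma+2\theta\bar e\Big)\le\frac{\bar v}\gamma+C\theta\bar e . \qquad∎$$

## References

1. T. Stroschein, *Local spectral approximation of unbounded operators: non-asymptotic and unified error quantification for subspace methods*, arXiv preprint (2025).
2. S. R. White, *Density matrix formulation for quantum renormalization groups*, Phys. Rev. Lett. 69 (1992), 2863.
3. U. Schollwöck, *The density-matrix renormalization group*, Rev. Mod. Phys. 77 (2005), 259.
4. S. R. White and A. L. Chernyshev, *Néel order in square and triangular lattice Heisenberg models*, Phys. Rev. Lett. 99 (2007), 127004.
5. F. Verstraete and J. I. Cirac, *Matrix product states represent ground states faithfully*, Phys. Rev. B 73 (2006), 094423.
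6. Y. Huang, *Computing energy density in one dimension*, arXiv:1505.00772.
7. A. M. Dalzell and F. G. S. L. Brandão, *Locally accurate MPS approximations for ground states of one-dimensional gapped local Hamiltonians*, Quantum 3 (2019), 187.
8. G. Temple, *The theory of Rayleigh's principle as applied to continuous systems*, Proc. R. Soc. A 119 (1928), 276.
9. L. Michel and I. P. McCulloch, *Schur forms of matrix product operators in the infinite limit*, arXiv:1008.4667.
10. V. Zauner-Stauber, L. Vanderstraeten, M. T. Fishman, F. Verstraete and J. Haegeman, *Variational optimization algorithms for uniform matrix product states*, Phys. Rev. B 97 (2018), 045145.
11. C. Hubig, J. Haegeman and U. Schollwöck, *Error estimates for extrapolations with matrix-product states*, Phys. Rev. B 97 (2018), 045125.
12. A. Gleis, J.-W. Li and J. von Delft, *Projector formalism for kept and discarded spaces of matrix product states*, Phys. Rev. B 106 (2022), 195138.
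13. I. Arad, A. Kitaev, Z. Landau and U. Vazirani, *An area law and sub-exponential algorithm for 1D systems*, arXiv:1301.1162.
14. I. Arad, T. Kuwahara and Z. Landau, *Connecting global and local energy distributions in quantum spin models on a lattice*, J. Stat. Mech. (2016), 033301.
15. B. Nachtergaele and R. Sims, *Locality estimates for quantum spin systems*, in New Trends in Mathematical Physics, Springer, 2009.
16. O. Bratteli and D. W. Robinson, *Operator Algebras and Quantum Statistical Mechanics 2*, 2nd ed., Springer, 1997.
17. D. A. Yarotsky, *Perturbations of ground states in weakly interacting quantum spin systems*, J. Math. Phys. 45 (2004), 2134; *Uniqueness of the ground state in weak perturbations of non-interacting gapped quantum lattice systems*, J. Stat. Phys. 118 (2005), 119.
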